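# Adapted Bang-Bang Controls and the Semimartingale Property of the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For systems driven by Gaussian rough paths, the Pontryagin Maximum Principle (PMP) over adapted controls maximizes the Hamiltonian at the conditional adjoint
$$p_t=\mathbb E[\mathbf p_t\mid\mathcal F_t].$$
We ask when this condition determines the control. The answer depends on a deterministic set of times $\mathcal I$, on which the noise agrees piecewise with semimartingales. First, we show that outside $\mathcal I$, any smooth constraint on $(x_t,p_t)$ propagates to all its brackets with the noise fields. Second, we deduce a bang-bang principle outside $\mathcal I$ under a rank condition, and show that it fails on $\mathcal I$. For fractional Brownian motion with $H>1/3$, the principle holds if and only if $H\ne1/2$. For a Brownian motion plus an independent fractional one with $H>1/2$, it holds if and only if $H\le3/4$. The main tool is a Lusin-type version of Stricker's theorem on Gaussian semimartingales. As an application, we obtain non-anticipative optimal controls without convexity.

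## 1 Introduction and Main Results

When the Hamiltonian is affine in the control, the PMP selects an extreme point of the control set unless a switching function vanishes. Controls that spend positive time in this regime are called singular. They obstruct indirect methods, which need the control as a function of the state and the adjoint. In deterministic problems, one studies them by differentiating the switching function, which produces Lie brackets [1, 2].

Several maximum principles are available for fractional and rough dynamics [3–7]. Lew [8] recently proved one for adapted controls and general Gaussian rough paths. Its adjoint $\mathbf p$ solves a pathwise equation, and the Hamiltonian is maximized at $p_t=\mathbb E[\mathbf p_t\mid\mathcal F_t]$. Brackets are available for $\mathbf p$: if $\mathbf p^\top V(x)$ vanishes on an interval and the noise is truly rough, then $\mathbf p^\top[\sigma_j,V](x)$ also vanishes for each noise field $\sigma_j$, as in rough path proofs of Hörmander's theorem [9, 10]. The control, however, is selected by $p$. Conditioning introduces an unknown martingale, and for Brownian motion this martingale can cancel the noise exactly (Section 5.1). *For which noises do the bracket conditions survive the conditional expectation, and so rule out singular controls?*

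We know of no earlier answer. Doob–Meyer and Norris-type results that combine martingales with rough integrals [11–13] concern whole time intervals, whereas a singular set can be any random set of positive measure. Restriction theorems [14] prevent fractional Brownian motion (fBM) from agreeing with a more regular path on such a set. This covers martingales when $H<1/2$, but not when $H>1/2$, where the martingale is the rougher process. Jain and Monrad [15] and Stricker [16] characterized the Gaussian processes that are semimartingales on all of $[0,T]\times\Omega$. We extend their characterization to agreement on sets of positive measure, and use it to answer the question.

**Problem setting and main results.** Let $\mathbf B=(B,\mathbb B)$ be a $d$-dimensional enhanced Gaussian process adapted to $(\mathcal F_t)$. As in [8], we minimize over progressively measurable controls with values in $U\subset\mathbb R^m$:
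$$
\min_u\ \mathbb E\Big[\int_0^Tf(t,x_t,u_t)\,dt+g(x_T)\Big]
\quad\text{s.t.}\quad
\begin{cases}dx_t=b(t,x_t,u_t)\,dt+\sigma(x_t)\,d\mathbf B_t,\\ x_0=\bar x_0,\quad \mathbb E[h(x_T)]=0.\end{cases}\tag{OCP}
$$
Let $\mathcal H(t,x,u,p,\mathfrak p_0)=p^\top b+\mathfrak p_0f$. A feasible pair $(x,u)$ is an *extremal* if there are a process $\mathbf p\in L^2(\Omega,C([0,T],\mathbb R^n))$ and multipliers $\mathfrak p_0\in\{-1,0\},\mathfrak p_1,\dots$, not all zero, such that $\mathbf p_T=\mathfrak p_0\nabla g(x_T)+\sum_i\mathfrak p_i\nabla h_i(x_T)$ and
$$d\mathbf p_t=-\nabla_x\mathcal H(t,x_t,u_t,\mathbf p_t,\mathfrak p_0)\,dt-\nabla\sigma(x_t)^\top\mathbf p_t\,d\mathbf B_t,\tag{1.1}$$
$$u_t\in\arg\max_{v\in U}\mathcal H(t,x_t,v,p_t,\mathfrak p_0)\ \text{ a.e.},\qquad p_t=\mathbb E[\mathbf p_t\mid\mathcal F_t].\tag{1.2}$$
It is *normal* if $\mathfrak p_0=-1$.

The relevant feature of the noise is how well its increments can be predicted. For a Borel set $K\subseteq[0,T]$, put
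$$D_{s,t}=\mathbb E[B_t-B_s\mid\mathcal F_s],\qquad \mathcal V(K)=\sup_{t_0<\dots<t_N\text{ in }K}\ \sum_i\|D_{t_i,t_{i+1}}\|_{L^2}.$$
Among the countable unions of sets with $\mathcal V(K)<\infty$, choose one of maximal Lebesgue measure. We call it the **Itô set** $\mathcal I$. Up to null sets, it is unique and contains every $K$ with $\mathcal V(K)<\infty$.

**Bracket conditions.** For $F\in C^\infty(\mathbb R^n\times\mathbb R^n)$, write its Poisson bracket with $p^\top\sigma_j(x)$ as
$$\vec\sigma_jF=\nabla_xF\cdot\sigma_j(x)-\nabla_pF\cdot\nabla\sigma_j(x)^\top p.$$

> **Theorem 1.1 (Conditional Bracket Conditions).** Let Assumptions 3.1 and 4.1 hold. Let $u$ be any control, let $\mathbf p\in L^2(\Omega,C([0,T],\mathbb R^n))$ solve (1.1), and let $F$ be smooth. For $(dt\otimes\mathbb P)$-almost every $(t,\omega)$ with $t\notin\mathcal I$,
> $$F(x_t,p_t)=0\quad\Longrightarrow\quad\vec\sigma_{j_1}\cdots\vec\sigma_{j_k}F(x_t,p_t)=0\ \text{ for all }k\ge1\text{ and all }j_1,\dots,j_k.$$

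**Bang-bang dichotomy.** We call the problem *control-affine* if $U$ is a convex polytope and
$$b=b_0(t,x)+\sum_{i=1}^mu_ib_i(x),\qquad f=f_0(t,x)+\sum_{i=1}^mu_if_i(x),$$
where $b_i,f_i$ are smooth and deterministic for $i\geq1$. We view $\tilde b_i=(b_i,f_i)$ and $\tilde\sigma_j=(\sigma_j,0)$ as vector fields on the cost-augmented space $\mathbb R^{n+1}$. For an edge direction $e$ of $U$, let $\mathcal L_e(x)$ be the span at $x$ of $\tilde b_e=\sum_ie_i\tilde b_i$ and of all brackets $[\tilde\sigma_{j_1},[\dots[\tilde\sigma_{j_k},\tilde b_e]\dots]]$. The rank condition is
$$(0,\dots,0,1)\in\mathcal L_e(x)\quad\text{for every }x\text{ and every edge direction }e.\tag{R}$$
It is generic as soon as one noise field has no zero (Remark 4.4).

> **Theorem 1.2 (Bang-Bang Dichotomy).** Let Assumption 3.1 hold, and consider control-affine problems satisfying Assumption 4.1.
>
> (i) **Outside the Itô Set:** Along any extremal, for almost every $(t,\omega)$ with $t\notin\mathcal I$, either $u_t$ is the only maximizer in (1.2), or $(p_t,\mathfrak p_0)\perp\mathcal L_e(x_t)$ for some edge direction $e$. Under (R), a normal extremal therefore takes its values in the vertices of $U$ almost everywhere outside $\mathcal I$.
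>
> (ii) **On the Itô Set:** For every $\varepsilon>0$, there are a compact set $K\subseteq\mathcal I$ with $|\mathcal I\setminus K|<\varepsilon$ and a problem with $U=[-1,1]$ satisfying (R), whose unique optimal control is a normal extremal and vanishes on $K$.
>
> (iii) **Dichotomy:** Condition (R) forces all normal extremals to be bang-bang if and only if $\mathcal I$ has measure zero.

Part (i) also applies when the running cost does not depend on $u$. If the brackets of each $b_e$ span $\mathbb R^n$, it gives a vertex wherever $p_t\neq0$. The costs in (ii) have random coefficients. For Brownian motion they can be taken deterministic (Section 5.1).

We compute the following Itô sets. Here $W$ is a Brownian motion and $B^H$ is an independent fBM.

| Noise | Filtration | Itô set |
|---|---|---|
| $B^H$, $\frac13<H<1$, $H\ne\frac12$ | arbitrary | null |
| $W$ | natural | $[0,T]$ |
| $W$ | any positive preview | null |
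| $W+B^H$, $\frac12<H\le\frac34$ | natural | null |
| $W+B^H$, $H>\frac34$ | natural | $[0,T]$ |
| $W_{t+1}-W_t-W_1$, with $T>1$ | natural | $[0,1]$ |

The last five rows all have Brownian path regularity, so the answer is not a matter of roughness.

**Paper outline.**

- Section 2 collects the facts we use on rough paths.
- Section 3 proves a theorem on level sets. A convexity inequality bounds the predicted increments $D_{s,t}$ from above, and a Gaussian decorrelation argument bounds them from below.
- Section 4 represents $p$ through the single martingale $\mathbb E[\mathbf p_0\mid\mathcal F_t]$ and proves Theorems 1.1 and 1.2.
- Section 5 gives an explicit example, computes Itô sets, and proves existence without convexity.
- Appendices A and B contain two standard arguments.

**Outlook.** We leave three questions open. The first is to bound the time that a switching function spends near zero, which matters for shooting methods. The second is to treat noise components with different laws. The third is whether deterministic costs always suffice in Theorem 1.2 (ii).

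## 2 Background

**Notations.** We write $X_{s,t}=X_t-X_s$, $\operatorname{sgn}0=0$ and $[V,W]=\nabla W\,V-\nabla V\,W$. The symbol $|\cdot|$ denotes the Euclidean norm or Lebesgue measure, and $\|\cdot\|_2$ is the $L^2(\Omega)$ norm. Filtrations satisfy the usual conditions. The augmented natural filtration of $B$ is $(\mathcal F^B_t)$, and $\mathcal G$ is the closed linear span in $L^2$ of the variables $B_t^j$. For semimartingales and quasimartingales we refer to [17].

**Gaussian rough paths.** Following [8], an enhanced Gaussian process is the natural lift of a continuous centered Gaussian process with independent components such that, for some $\rho\in[1,3/2)$,
$$\Big(\sum_l\Big(\sum_i\big|\mathbb E[B^j_{t_i,t_{i+1}}B^j_{v_l,v_{l+1}}]\big|\Big)^\rho\Big)^{1/\rho}\le C|t-s|^{1/\rho}\tag{2.1}$$
for all $j$, all $s<t$, and all partitions $(t_i),(v_l)$ of $[s,t]$. We take $B_0=0$. Choosing $(v_l)=(0,v,T)$ gives
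$$\sum_i\big|\mathbb E[B_{t_i,t_{i+1}}\otimes B_v]\big|\le C\qquad\text{for all }v\text{ and all }t_0<\dots<t_N.\tag{2.2}$$
Condition (2.1) holds for fBM with $H>1/3$ and $\rho=\max(1,1/(2H))$ [18], and it is stable under independent sums.

For $q\in(2\rho,3)$, the lift is a geometric $q$-rough path, and [19, Chapter 10]
$$|B_{s,t}|^2\le2|\mathbb B_{s,t}|,\qquad\mathbb E|\mathbb B_{s,t}|\le C|t-s|^{1/\rho}.\tag{2.3}$$

**Rough integration.** Let $(Y,Y')$ be a controlled path with remainder $R^Y$. Let $w(s,t)$ be the superadditive quantity $\|B\|_q^q+\|Y'\|_q^q+\|\mathbb B\|_{q/2}^{q/2}+\|R^Y\|_{q/2}^{q/2}$, with variation norms over $[s,t]$. The standard estimate in [8, Section 2.2] gives
$$\Big|\int_s^tY\,d\mathbf B-Y_sB_{s,t}-Y_s'\mathbb B_{s,t}\Big|\le C\,w(s,t)^{3/q}.\tag{2.4}$$
From the same section we use the ordinary product rule for geometric rough paths, and the fact that the state equation and its linearization have unique adapted solutions.

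## 3 Proof of the Level Set Theorem

**Assumption 3.1 (Noise).** The enhanced Gaussian process $\mathbf B$ is adapted, its components have the same law, and
$$\mathbb E|\mathbb B_{s,t}|\le C\big(\mathbb E|B_{s,t}|^2+|t-s|\big).\tag{3.1}$$
In addition, one of the following holds.

(a) The filtration is non-anticipative: for each $t$, $\mathcal F_t$ and $B$ are conditionally independent given $\mathcal F^B_t$.

(b) $B$ is an fBM with $H\in(\frac13,1)\setminus\{\frac12\}$.

(c) $B$ is a Brownian motion and, for some $\theta>0$, $B_{(t+\theta)\wedge T}$ is $\mathcal F_t$-measurable for all $t$.

Condition (3.1) is automatic if $d=1$, since then $\mathbb B_{s,t}=\frac12B_{s,t}^2$. By (2.3), it also holds if $\rho=1$ or if $\mathbb E|B_{s,t}|^2\ge c|t-s|^{1/\rho}$. This covers $B^H$ and $W+B^H$ in every dimension.

The next definition is a loose form of the rough semimartingales of [11].

**Definition 3.2.** A càdlàg adapted process $(X,X')$ in $\mathbb R\times\mathbb R^d$ is *controlled modulo martingales* if there are a càdlàg square-integrable vector martingale $M$ and càdlàg adapted processes $\Gamma,\Lambda$, with $\Lambda$ nondecreasing, such that almost surely, for all $s\le t$, we have $|X_t|+|X_t'|+|\Gamma_t|\le\Lambda_t$ and
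$$|X_{s,t}-X_s'\cdot B_{s,t}-\Gamma_s\cdot M_{s,t}|\le\Lambda_t\big(|\mathbb B_{s,t}|+|M_{s,t}|^2+\Lambda_{s,t}\big).\tag{3.2}$$

The martingale may jump and may depend on $B$ in any way. No integrability is required of $\Lambda$.

**Theorem 3.3 (Level sets).** *Under Assumption 3.1, let $(X,X')$ be controlled modulo martingales. Then $X_t'=0$ for almost every $(t,\omega)$ such that $X_t=0$ and $t\notin\mathcal I$.*

Given times $t_0<\dots<t_N$, we abbreviate $\Delta_iX=X_{t_i,t_{i+1}}$, $D_i=D_{t_i,t_{i+1}}$ and $\mathbb B_i=\mathbb B_{t_i,t_{i+1}}$.

### 3.1 A convexity inequality

We combine two classical devices. One is the subgradient inequality behind Tanaka's formula. The other is to bet on the sign of a predicted increment, as in the theory of quasimartingales and in fractional arbitrage [17, 20]. They fit together because the subgradient of $|\cdot|$ can be chosen freely on $\{X=0\}$.

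Fix $L\ge1$ and set
$$\chi_t=\mathbf 1_{\{\Lambda_t\le L\}},\qquad Z_t=\chi_t\mathbf 1_{\{X_t=0\}}X_t',\qquad\Theta_t=(Z_t,\operatorname{sgn}X_t,B_t).$$

**Lemma 3.4 (Upper bound).** *There is a constant $C_1$ such that, for all $r\le t_0<\dots<t_N$,*
$$\sum_i\mathbb E|Z_r\cdot D_i|\le C_1+C_1\sum_i\|\Theta_{t_i}-\Theta_r\|_2\,\|D_i\|_2.$$

*Proof.* The random function $\psi(y)=|y|-\operatorname{sgn}(X_r)y$ is convex, and $0\le\psi(y)\le2|y|$. The variable
$$\kappa_i=\operatorname{sgn}X_{t_i}-\operatorname{sgn}X_r+\mathbf 1_{\{X_{t_i}=0\}}\operatorname{sgn}(X'_{t_i}\cdot D_i)$$
is an $\mathcal F_{t_i}$-measurable subgradient of $\psi$ at $X_{t_i}$, with $|\kappa_i|\le2$. The indices with $\chi_{t_{i+1}}=1$ form an initial segment, so
$$\sum_i\chi_{t_{i+1}}\kappa_i\,\Delta_iX\le\sum_i\chi_{t_{i+1}}\big(\psi(X_{t_{i+1}})-\psi(X_{t_i})\big)\le2L.$$
Inserting (3.2) gives
$$\sum_i\chi_{t_{i+1}}\kappa_i\big(X'_{t_i}\cdot\Delta_iB+\Gamma_{t_i}\cdot\Delta_iM\big)\le2L\Big(1+L+\sum_i|\mathbb B_i|+\sum_i|\Delta_iM|^2\Big).$$
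Replace $\chi_{t_{i+1}}$ by $\chi_{t_i}$ on the left. This adds at most one term, which is bounded by the integrable variable $4L(\sup|B|+\sup|M|)$. The coefficients of the increments are now bounded and $\mathcal F_{t_i}$-measurable.

Take expectations. The martingale terms on the left vanish, and $\mathbb E\sum_i|\Delta_iM|^2\le\mathbb E|M_T|^2$. By (3.1),
$$\sum_i\mathbb E[\chi_{t_i}\kappa_iX'_{t_i}\cdot D_i]\le C+C\sum_i\mathbb E|\Delta_iB|^2,\tag{3.3}$$
where $C$ does not depend on $r$ or on the times $t_i$.

The $i$-th term on the left of (3.3) equals
$$\mathbb E|Z_{t_i}\cdot D_i|+\mathbb E\big[\chi_{t_i}(\operatorname{sgn}X_{t_i}-\operatorname{sgn}X_r)X'_{t_i}\cdot D_i\big].$$
By Cauchy–Schwarz, it is at least $\mathbb E|Z_r\cdot D_i|-(1+L)\|\Theta_{t_i}-\Theta_r\|_2\|D_i\|_2$.

For the right side, sum the identity $|\Delta_iB|^2=|B_{r,t_{i+1}}|^2-|B_{r,t_i}|^2-2B_{r,t_i}\cdot\Delta_iB$ and condition the last term on $\mathcal F_{t_i}$:
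$$\sum_i\mathbb E|\Delta_iB|^2\le\mathbb E|B_{r,t_N}|^2+2\sum_i\|B_{r,t_i}\|_2\|D_i\|_2.$$
Since $\|B_{r,t_i}\|_2\le\|\Theta_{t_i}-\Theta_r\|_2$, the lemma follows. ∎

### 3.2 Decorrelation of the predictions

The predictions $D_i$ cannot stay orthogonal to a fixed random direction, nor avoid a fixed event.

**Lemma 3.5 (Lower bound).** *Let $Z$ be a bounded $\mathcal F_r$-measurable vector in $\mathbb R^d$ that is not almost surely zero. There is $c>0$ with the following property. For every $r'\in(r,T)$, there is $C_2<\infty$ such that*
$$\sum_i\mathbb E|Z\cdot D_i|\ge c\sum_i\|D_i\|_2-C_2\qquad\text{for all }r'\le t_0<\dots<t_N.$$

*Proof.* **Case (a).** Enumerate the rationals in $[0,r']$ as $v_1,v_2,\dots$. We claim that there is $k$ such that every standard normal vector $\xi\in\mathcal G^d$ satisfies
$$\sum_{l\le k}|\mathbb E[\xi\otimes B_{v_l}]|\le\tfrac1k\quad\Longrightarrow\quad\mathbb E|Z\cdot\xi|\ge\tfrac12\mathbb E|Z|.\tag{3.4}$$
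Otherwise, take a counterexample $\xi_k$ for each $k$. By (a), Lemma A.1 applies with $\tau=r'$. It gives $\mathbb E|Z\cdot\xi_k|\to\sqrt{2/\pi}\,\mathbb E|Z|>\frac12\mathbb E|Z|$, a contradiction.

By (a) again, $D_i=\mathbb E[\Delta_iB\mid\mathcal F^B_{t_i}]$. Its entries lie in $\mathcal G$ and are independent, with standard deviation $\|D_i\|_2/\sqrt d$. Hence
$$\mathbb E|Z\cdot D_i|\ge\tfrac12\mathbb E|Z|\,\Big(\frac{\|D_i\|_2}{\sqrt d}-k\sum_{l\le k}|\mathbb E[D_i\otimes B_{v_l}]|\Big).$$
Indeed, either the parenthesis is nonpositive, or (3.4) applies to the normalized vector $D_i$. Since $v_l\le t_i$, we have $\mathbb E[D_i\otimes B_{v_l}]=\mathbb E[\Delta_iB\otimes B_{v_l}]$. Summing over $i$ and using (2.2) proves the lemma with $c=\mathbb E|Z|/(2\sqrt d)$.

**Cases (b) and (c).** In case (c), set $H=\frac12$. For $s\ge r'$ and small $\delta$, let $\zeta=\delta^{-H}B_{s,s+\delta}$, and define
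$$(\xi,\gamma)=\big(\delta^{-H}B_{s-\delta,s},\ 2^{2H-1}-1\big)\ \text{ in case (b)},\qquad(\xi,\gamma)=(\zeta,1)\ \text{ in case (c)}.$$
Then $\xi$ is $\mathcal F_s$-measurable and $\mathbb E[\zeta\mid\xi]=\gamma\xi$, with $\gamma\ne0$. The law of $(\xi,\zeta)$ does not depend on $(s,\delta)$.

The covariance of $B$ is $\min(2H,1)$-Hölder in each variable, and $\min(2H,1)>H$. So the covariance of $(\xi,\zeta)$ with each $B_v$ tends to zero as $\delta\to0$, uniformly in $s$. Apply Lemma A.1 with $\tau=T$ along arbitrary sequences $(s,\delta)$ with $\delta\to0$. Uniformly in $s\geq r'$, we obtain
$$\delta^{-H}\,\mathbb E|Z\cdot D_{s,s+\delta}|\ge\big|\mathbb E[\tanh(Z\cdot\xi)\,Z\cdot\zeta]\big|\longrightarrow|\gamma|\,\mathbb E[\tanh(Z\cdot\bar\xi)\,Z\cdot\bar\xi]=:c_0>0,$$
where $\bar\xi$ is standard normal and independent of $Z$.

Put $c=c_0/(2\sqrt d)$. As $\|D_{s,s+\delta}\|_2\le\sqrt d\,\delta^H$, there is $\delta_0>0$ such that $\mathbb E|Z\cdot D_i|\ge c\|D_i\|_2$ whenever $t_{i+1}-t_i\le\delta_0$. At most $T/\delta_0$ steps are longer, and we absorb them into $C_2$. ∎

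### 3.3 Conclusion and converse

*Proof of Theorem 3.3.* Since $\Lambda_T<\infty$, it suffices to show, for each integer $L$, that $Z_r=0$ almost surely for almost every $r\notin\mathcal I$.

The process $\Theta$ belongs to $L^2(dt\otimes\mathbb P)$. So almost every $r\notin\mathcal I$ is both a Lebesgue point of the $L^2(\Omega)$-valued map $t\mapsto\Theta_t$ and a density point of $[0,T]\setminus\mathcal I$. Take such an $r<T$, and suppose that $Z_r$ is not almost surely zero. Let $c$ be given by Lemma 3.5 for $Z=Z_r$. For some $r'>r$, the set
$$K=\big\{t\in[r',T]\setminus\mathcal I:\ \|\Theta_t-\Theta_r\|_2\le c/(2C_1)\big\}$$
has positive measure. For times in $K$, Lemmas 3.4 and 3.5 give
$$c\sum_i\|D_i\|_2-C_2\le C_1+\frac c2\sum_i\|D_i\|_2.$$
Thus $\mathcal V(K)<\infty$, which contradicts the maximality of $\mathcal I$. ∎

**Lemma 3.6 (Extension from the Itô set).** *For every $\varepsilon>0$, there is a compact $K\subseteq\mathcal I$ with $|\mathcal I\setminus K|<\varepsilon$ and $\|D_{s,t}\|_2\le C(t-s)$ for $s<t$ in $K$. Moreover, there are $\xi\in L^2(\mathcal F_T)$ and a progressively measurable $\beta\in L^2(dt\otimes\mathbb P)$ such that the semimartingale*
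$$S_t=\mathbb E\Big[\xi-\int_t^T\beta_s\,ds\ \Big|\ \mathcal F_t\Big]$$
*satisfies $S_t=B^1_t$ almost surely, for every $t\in K$.*

*Proof.* Suppose that $\mathcal V(K')<\infty$. The function $w(t)=\mathcal V(K'\cap[0,t])$ is bounded and nondecreasing, and $\|D_{s,t}\|_2\le w(t)-w(s)$ for $s<t$ in $K'$. Since $w$ is differentiable almost everywhere, $\sup_{t>s}(w(t)-w(s))/(t-s)$ is finite for almost every $s$.

Up to a null set, $\mathcal I$ is therefore a countable disjoint union of Borel sets, each with a bound $\|D_{s,t}\|_2\le C(t-s)$. Let $K$ be a union of compact subsets of finitely many of them, with $|\mathcal I\setminus K|<\varepsilon$. These subsets are at positive distance from each other and $\|D_{s,t}\|_2$ is bounded, so the bound holds on $K$.

Assume that $K\neq\emptyset$, and put $\xi=B^1_{\max K}$. Choose increasing finite sets $\pi_k\subseteq K$ that contain $\max K$. We require their union $Q$ to be dense in $K$ and to contain the countably many points of $K$ isolated from the right. For consecutive $t_i,t_{i+1}\in\pi_k$, let
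$$\beta^k_s=D^1_{t_i,t_{i+1}}/(t_{i+1}-t_i)\qquad\text{on }[t_i,t_{i+1}),$$
and let $\beta^k=0$ elsewhere. Then $B^1_t=\mathbb E[\xi-\int_t^T\beta^k_s\,ds\mid\mathcal F_t]$ for $t\in\pi_k$.

The processes $\beta^k$ are progressively measurable and bounded in $L^2(dt\otimes\mathbb P)$. A weak limit point $\beta$ satisfies the same identity for $t\in Q$. For $t\in K\setminus Q$, take the identity at $t'\in Q$ with $t'>t$, condition on $\mathcal F_t$, and let $t'\downarrow t$. ∎

Together, the two results give the Lusin-type theorem announced in the introduction.

**Corollary 3.7.** *Under Assumption 3.1, every semimartingale $S$ satisfies $\mathbb P(S_t=B^1_t)=0$ for almost every $t\notin\mathcal I$. Consequently, if $B^1$ agrees with some semimartingale on a set of positive $(dt\otimes\mathbb P)$-measure, then it agrees almost surely with another one on a deterministic set of times of positive measure.*

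*Proof.* Write $S=S_0+M+A$, where $M$ is a locally bounded local martingale and $A$ has finite variation. By localization, assume that $M$ is bounded. Apply Theorem 3.3 to $X=B^1-S$ and $X'=(1,0,\dots,0)$, with $\Gamma=-1$ and $\Lambda_t=2+\sup_{s\le t}|X_s|+\int_0^t|dA|$. The second claim then follows from Lemma 3.6. ∎

## 4 Proof of the Bracket Conditions and of the Dichotomy

**Assumption 4.1 (System).**

- The set $U$ is compact, $\bar x_0\in L^2(\mathcal F_0)$, and $\sigma\in C_b^\infty(\mathbb R^n,\mathbb R^{n\times d})$.
- The drift $b$ is measurable in $t$, uniformly Lipschitz in $u$, and $C^1$ in $x$. Both $b$ and $\nabla_xb$ are bounded, and $\nabla_xb$ is uniformly Lipschitz in $x$.
- The maps $f,g,h$ are $C^1$ in $x$. The costs may be random, provided that $f$ is progressively measurable and $\int_0^T|\nabla_xf(t,x_t,u_t)|\,dt<\infty$ almost surely for every control.

We call the costs *standard* if $f,g,h$ are deterministic, $f$ satisfies the conditions on $b$, and $g,h$ have bounded Lipschitz gradients. For standard costs, [8, Theorem 1.1] states that every optimal solution is an extremal, in any filtration to which $\mathbf B$ is adapted. Without terminal constraints, this extremal is normal.

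### 4.1 The conditional adjoint

Let $\Phi$ and $\Psi$ solve the following matrix equations along $(x,u)$, with $\Phi_0=\Psi_0=I$:
$$d\Phi=\nabla_xb\,\Phi\,dt+\nabla\sigma\,\Phi\,d\mathbf B,\qquad d\Psi=-\nabla_xb^\top\Psi\,dt-\nabla\sigma^\top\Psi\,d\mathbf B.$$
Set $y_t=\mathfrak p_0\int_0^t\Phi_s^\top\nabla_xf(s,x_s,u_s)\,ds$. Let $M$ be a càdlàg version of the square-integrable martingale $\mathbb E[\mathbf p_0\mid\mathcal F_t]$.

**Lemma 4.2 (Representation).** *For each $t$, almost surely, $p_t=\Psi_t(M_t-y_t)$.*

*Proof.* As in the duality identity of [8], the product rule gives $\Phi_t^\top\Psi_t=I$ and $\Phi_t^\top\mathbf p_t=\mathbf p_0-y_t$. Thus $\mathbf p_t=\Psi_t(\mathbf p_0-y_t)$, where $\Psi_t$ and $y_t$ are $\mathcal F_t$-measurable. Multiply by the indicator of $\{|\Psi_t|+|y_t|\le k\}$, condition on $\mathcal F_t$, and let $k\to\infty$. ∎

We use this version of $p$ from now on.

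**Lemma 4.3 (Expansion).** *For smooth $F$, the pair $X=F(x,p)$, $X'=(\vec\sigma_jF(x,p))_{j\le d}$ is controlled modulo martingales.*

*Proof.* The adapted process $z=(x,\Psi,y)$ solves $dz=a_t\,dt+V(z)\,d\mathbf B$, where $a$ is pathwise integrable and
$$V_j(x,\Psi,y)=\big(\sigma_j(x),\,-\nabla\sigma_j(x)^\top\Psi,\,0\big).$$
Below, $C_t$ denotes a continuous nondecreasing function of $\sup_{s\le t}(|z_s|+|M_s|+|B_s|)$, which may change from line to line.

Apply (2.4) to $Y=V(z)$. Since $3/q>1$, the function $w^{3/q}$ is superadditive. Therefore
$$|z_{s,t}-V(z_s)B_{s,t}|\le C_t(|\mathbb B_{s,t}|+A_{s,t}),\qquad A_t=\int_0^t|a_s|\,ds+w(0,t)^{3/q}.\tag{4.1}$$
The process $A$ is adapted and nondecreasing. Taking right limits in (4.1), we may assume that it is càdlàg. The left side of (4.1) is also at most $C_t$, so (2.3) gives
$$|z_{s,t}|^2\le C_t(|\mathbb B_{s,t}|+A_{s,t}).\tag{4.2}$$

By Lemma 4.2, $X=G(z,M)$ for the smooth function $G(x,\Psi,y,M)=F(x,\Psi(M-y))$. Taylor's formula gives
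$$|X_{s,t}-\nabla_zG(z_s,M_s)\cdot z_{s,t}-\nabla_MG(z_s,M_s)\cdot M_{s,t}|\le C_t(|z_{s,t}|^2+|M_{s,t}|^2).$$
By the chain rule, $\nabla_zG\cdot V_j=\vec\sigma_jF(x,p)$. With (4.1) and (4.2), this proves (3.2) for $\Gamma=\nabla_MG(z,M)$ and $\Lambda_t=C_t+A_t$, where $C_t$ is large enough to bound $|X_t|+|X'_t|+|\Gamma_t|$ as well. ∎

### 4.2 Proofs of the main theorems

*Proof of Theorem 1.1.* By Lemma 4.3 and Theorem 3.3, the implication holds for $k=1$ outside a null set. Apply this to each of the countably many smooth functions $\vec\sigma_{j_1}\cdots\vec\sigma_{j_k}F$, and use induction on $k$. ∎

*Proof of Theorem 1.2.* **(i) Outside the Itô set.** For a smooth map $\tilde V=(V,\ell):\mathbb R^n\to\mathbb R^{n+1}$, set $F_{\tilde V}(x,p)=p^\top V(x)+\mathfrak p_0\ell(x)$. Then
$$\vec\sigma_jF_{\tilde V}=p^\top(\nabla V\sigma_j-\nabla\sigma_jV)+\mathfrak p_0\nabla\ell\cdot\sigma_j=F_{[\tilde\sigma_j,\tilde V]}.$$
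The maximizers in (1.2) form a face of $U$. If this face is not a vertex, it contains an edge, and the direction $e$ of this edge satisfies $F_{\tilde b_e}(x_t,p_t)=0$. Theorem 1.1, applied to the finitely many functions $F_{\tilde b_e}$, then gives $(p_t,\mathfrak p_0)\perp\mathcal L_e(x_t)$. Under (R), this forces $\mathfrak p_0=0$.

**(ii) On the Itô set.** Take $K,\xi,\beta,S$ from Lemma 3.6. Define $u_t^*=\operatorname{sgn}(S_t-B^1_t)$ and $x_t^*=\int_0^tu_s^*\,ds$. Consider the problem with $U=[-1,1]$, $\bar x_0=0$, no terminal constraint, and
$$dx_1=dB^1,\quad dx_2=u\,dt,\qquad f=ux_1+\beta_tx_2+(x_2-x_t^*)^2,\qquad g=-\xi x_2.$$
Here $\tilde b_1=(0,1,x_1)$ and $[\tilde\sigma_1,\tilde b_1]=(0,0,1)$, so (R) holds. By Fubini's theorem and conditioning, the cost of $u$ is
$$\mathbb E\int_0^Tu_t(B^1_t-S_t)\,dt+\mathbb E\int_0^T(x_{2,t}-x_t^*)^2\,dt.$$
The control $u^*$ minimizes the first term and is the only minimizer of the second. It is thus the unique optimal control, and it vanishes on $K$.

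With $\mathfrak p_0=-1$, the adjoint is $\mathbf p_t=\big(-\int_t^Tu_s^*\,ds,\ \xi-\int_t^T\beta_s\,ds\big)$. The part of the Hamiltonian in (1.2) that depends on $v$ is $v(S_t-B^1_t)$. Hence $u^*$ is a normal extremal.

**(iii) Dichotomy.** If $|\mathcal I|=0$, use (i). Otherwise, use (ii) with $\varepsilon<|\mathcal I|$. ∎

**Remark 4.4 (Genericity).** Suppose that $\sigma_1$ has no zero. In local coordinates where $\sigma_1=\partial_1$, the $k$-fold bracket of $\tilde\sigma_1$ with $\tilde b_e$ is $\partial_1^k\tilde b_e$. The brackets of orders $0,\dots,2n$ therefore define a submersion from the $2n$-jets of $(\tilde b_1,\dots,\tilde b_m)$ onto the $(n+1)\times(2n+1)$ matrices. The rank-deficient matrices form finitely many submanifolds of codimension at least $n+1$. By Thom's transversality theorem [21], $\mathcal L_e(x)=\mathbb R^{n+1}$ for all $x$ and $e$, for a residual set of $(\tilde b_1,\dots,\tilde b_m)$ in the Whitney topology.

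**Remark 4.5 (Drift brackets do not survive conditioning).** The bracket $[\tilde b_0,\tilde b_e]$ of the deterministic theory cannot be added to $\mathcal L_e$ at this level of generality. Enlarge the filtration by an independent unit-rate Poisson process $\Pi$, and take $dx=u\,dt$, $f=x$ and $g=-\Pi_Tx$. Then $\mathbf p_t=\Pi_T-(T-t)$. The switching function $p_t=\Pi_t$ vanishes until the first jump, although $(p_t,-1)\cdot[\tilde b_0,\tilde b_1]=1$.

## 5 Applications

### 5.1 Brownian versus fractional noise

In cases (b) and (c) of Assumption 3.1, the Itô set is null. To see this, let $K\subseteq[a,T]$ have positive measure, with $a>0$. The variables $\xi,\zeta$ in the proof of Lemma 3.5 give $\|D_{s,t}\|_2\ge|\gamma|(t-s)^H$ for $s\geq a$ and $t-s$ below a fixed threshold.

The set $K$ meets at least $|K|/\delta$ of the intervals $[k\delta,(k+1)\delta)$. It therefore contains at least $|K|/(2\delta)$ points at mutual distance at least $\delta$. Only boundedly many gaps between these points exceed the threshold, so
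$$\mathcal V(K)\ge|\gamma|\,\delta^H\big(|K|/(2\delta)-C\big)\to\infty\qquad(\delta\to0).$$

Now take $d=1$, $U=[-1,1]$, $\bar x_0=0$, $dx_1=dB$, $dx_2=u\,dt$, and
$$J(u)=\mathbb E\Big[\int_0^T\Big(\big(u_t-\tfrac12x_{2,t}\big)\sin x_{1,t}+x_{2,t}^2\Big)dt-x_{2,T}\sin x_{1,T}\Big].$$
Since $|x_2|\le T$, the costs are standard after a cutoff. The first two brackets are $(0,0,\cos x_1)$ and $(0,0,-\sin x_1)$, so (R) holds. The functional $J$ is continuous and strictly convex on a closed bounded convex subset of $L^2(dt\otimes\mathbb P)$. It has a unique minimizer.

**The fractional case.** If $B$ is an fBM with $H\in(\frac13,1)\setminus\{\frac12\}$, Theorem 1.2 shows that the minimizer satisfies $|u_t|=1$ almost everywhere. The same holds for Brownian motion with any positive preview.

**The Brownian case.** In a non-anticipative filtration, Itô's formula for $x_2\sin B$ gives $J(u)=\mathbb E\int_0^Tx_{2,t}^2\,dt$. The minimizer is $u\equiv0$. Along it, the pathwise switching function is the Itô integral
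$$\mathbf p_{2,t}-\sin B_t=\int_t^T\cos B_s\,dB_s,$$
and conditioning on $\mathcal F_t$ erases it.

If we restrict the controls to $\{-1,1\}$, rapid oscillations still give the infimum $0$ in the Brownian case, but no control attains it. In the natural filtration, this two-valued problem has a solution exactly when $H\ne\frac12$.

### 5.2 Noise with stationary increments

**Proposition 5.1.** *Let $B$ have stationary increments and satisfy Assumption 3.1 (a). Let $T_*$ be the supremum of the times $t\leq T$ such that $B$ is a semimartingale on $[0,t]$ in its natural filtration. Then $\mathcal I=[0,T_*]$ up to a null set.*

*Proof.* Under (a), $D_{s,t}$ can be computed in the natural filtration. A Gaussian semimartingale is a quasimartingale [16], and the $L^1$ and $L^2$ norms of Gaussian variables are comparable. So $\mathcal V([0,t])<\infty$ for $t<T_*$.

Conversely, suppose that $|\mathcal I\cap[t,T]|>0$. Lemma 3.6 gives a set $K\subseteq[t,T]$ of positive measure on which $\|D_{s,s'}\|_2\le C(s'-s)$. By Steinhaus's theorem, for every small $\delta>0$ there is $s\in K$ with $s+\delta\in K$. For $r\le t$, stationarity gives
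$$\|D_{r,r+\delta}\|_2\le\|D_{s,s+\delta}\|_2\le C\delta,$$
because the second prediction uses a longer stretch of past increments. By the tower property, refining a partition does not decrease $\sum_i\|D_i\|_2$. Hence $\mathcal V([0,t])\le Ct$. So $B$ is a quasimartingale, and thus a semimartingale, on $[0,t]$. ∎

*Mixed noise.* Cheridito [22] proved that, for $H>\frac12$ and $\alpha\ne0$, the process $W+\alpha B^H$ is a semimartingale on $[0,1]$ in its own filtration if and only if $H>\frac34$. By scaling, the same holds on every $[0,t]$. The bang-bang principle for $W+B^H$ with $H>\frac12$ therefore holds exactly when $H\le\frac34$.

*Noise with an echo.* Let $B_t=W_{t+1}-W_t-W_1$, which satisfies (2.1) with $\rho=1$. On $[0,1]$, it is a multiple of a Brownian motion. For $s\ge1$ and $\delta\leq1$, the increments $B_{s,s+\delta}$ and $B_{s-1,s-1+\delta}$ have correlation $-\frac12$, so $\|D_{s,s+\delta}\|_2\ge\sqrt{\delta/2}$. Thus $T_*=1$. Under (R), normal extremals can be singular before time $1$, but not afterwards.

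**Remark 5.2 (Intervals are not enough).** Without stationarity, any compact $K\subseteq[0,T]$ is an Itô set. Let $I_k$ be the components of its complement, and put $B_t=\sum_k2^{-k}B^{(k)}_{|I_k\cap[0,t]|}$, where the $B^{(k)}$ are independent fBMs with $H=\frac34$. Then $\mathcal V(K)\le\sum_k2^{-k}|I_k|^H<\infty$, and the argument of Section 5.1 applies in each $I_k$. If $K$ is a Cantor set of positive measure, this noise is not a semimartingale on any interval, yet the bang-bang principle fails.

### 5.3 Existence without convexity

A *weak control* consists of a filtered probability space carrying a copy of $\mathbf B$ and satisfying Assumption 3.1 (a), together with a control on this space. This is the usual weak formulation [23]. It allows randomization but not anticipation. All these spaces have the same Itô set.

**Corollary 5.3.** *Consider a control-affine problem with standard costs, deterministic $\bar x_0$, and no terminal constraint. Let Assumptions 3.1 (a) and 4.1 and condition (R) hold, and suppose that $|\mathcal I|=0$. Then the minimum over weak controls with values in the vertices of $U$ is attained. It equals the minimum over all $U$-valued weak controls.*

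*Proof.* Lemma B.1 gives an optimal $U$-valued weak control. It is optimal on its own filtered space, so it is a normal extremal by [8, Theorem 1.1]. By Theorem 1.2, it takes its values in the vertices. ∎

Taking $U$ to be a simplex covers systems that switch between finitely many smooth autonomous modes. Section 5.1 shows that the conclusion fails for Brownian motion.

## Appendix A: Asymptotic Independence

**Lemma A.1.** *Let $\tau\in(0,T]$. Let $Z$ be a bounded random vector such that $\mathbb E[\psi(Z)\mid B]$ is a function of $B|_{[0,\tau]}$ for every bounded continuous $\psi$. Let $\xi_k$ be random vectors with entries in $\mathcal G$ and a common law $\nu$, such that $\mathbb E[\xi_k\otimes B_v]\to0$ for all rational $v\in[0,\tau]$. Then*
$$\mathbb E\,\phi(Z,\xi_k)\to\mathbb E\,\phi(Z,\bar\xi)$$
*for every continuous $\phi$ with at most linear growth in its second argument, where $\bar\xi\sim\nu$ is independent of $Z$.*

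*Proof.* Let $G$ be a bounded continuous function of finitely many $B_v$, with rational $v\le\tau$. These variables are jointly Gaussian with $\xi_k$, and the joint covariance converges to a block-diagonal matrix. So $\mathbb E[G\,\eta(\xi_k)]\to\mathbb E[G]\int\eta\,d\nu$ for bounded continuous $\eta$.

Such variables $G$ are dense in $L^1(\sigma(B|_{[0,\tau]}))$, so the limit also holds for $G=\mathbb E[\psi(Z)\mid B]$. Hence $(Z,\xi_k)\to(Z,\bar\xi)$ in law. Uniform integrability completes the proof. ∎

## Appendix B: Compactness of Weak Controls

**Lemma B.1.** *In the setting of Corollary 5.3, there is an optimal $U$-valued weak control.*

*Proof.* Equip $\mathbb U=L^2([0,T],U)$ with the weak topology, for which it is compact and metrizable. Let $j(B,u)$ be the pathwise cost. The state bound in [8, Appendix C] is uniform in $u$, so $|j|$ is dominated by an integrable function of $B$.

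The map $j$ is continuous in $u$. Indeed, let $\varphi_t$ be the flow of $dz=\sigma(z)\,d\mathbf B$. Its derivatives and those of its inverse are bounded [24, Chapter 11]. As in [4], we have $x_t=\varphi_t(z_t)$, where
$$\dot z_t=\nabla\varphi_t(z_t)^{-1}\,b(t,\varphi_t(z_t),u_t).$$
The right side is bounded, Lipschitz in $z$, and affine in $u$. By Arzelà–Ascoli and uniqueness, weak convergence of the controls implies uniform convergence of the states. Since $f$ is affine in $u$, the costs converge too.

Along a minimizing sequence, the laws of $(B,u)$ are tight. Let $\mathbb Q$ be a subsequential limit. The first marginal is fixed, so convergence extends to test functions that are measurable in $B$, continuous in $u$, and dominated by an integrable function of $B$ [25]. Testing with $j$ shows that $\mathbb Q$ attains the infimum.

Next, test with
$$\psi(u|_{[0,t]})\,\big(G(B)-\mathbb E[G(B)\mid\mathcal F^B_t]\big),$$
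where $\psi$ is continuous and $G$ is bounded and measurable. This function has mean zero along the sequence, and hence under $\mathbb Q$. So $u|_{[0,t]}$ and $B$ are conditionally independent given $\mathcal F^B_t$. By backward martingale convergence, the augmented filtration of $(B,\int_0^\cdot u_s\,ds)$ satisfies Assumption 3.1 (a). The left derivative of $\int_0^\cdot u_s\,ds$, replaced by a fixed vertex where it does not exist, is a progressively measurable version of $u$. ∎
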